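# Rank-three messages are necessary and sufficient to resolve all dense crystals at a fixed cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite truncation of the atom-centered density correlations leaves some environments unresolved. Message-passing potentials combine such truncated correlations with an exchange of low-rank tensors between neighbors. We determine the rank that these messages must have to distinguish all crystals whose largest empty sphere has a radius below one quarter of the cutoff. The answer is three.

For every cutoff, we construct two dense crystals that no network with atomic features of rank at most two can distinguish, whatever its depth, correlation order, and angular resolution. Without pseudotensors, this failure persists through rank five. Conversely, one fixed truncation of the density correlations, with rank-three messages, separates every pair of noncongruent crystals in this class. The result needs no genericity assumption and no bound on the number of neighbors, and it extends to molecules and slabs that satisfy a connectivity condition. The depth and width of the network may depend on the pair. Our angular cutoff is very large, $l_{\max}=12000$, for densities that are linear in the neighbor features, and drops to six when nonlinear edge functions are allowed.

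## I. Introduction

Low-order correlations of the neighbor density do not determine an atomic environment [1]. Domina and Ceriotti [2] recently extended the known degeneracies to clusters of seven neighbors. They also showed that two coaxial rings defeat any prescribed correlation order $\nu_{\max}$ and angular cutoff $l_{\max}$. These examples concern a single center. A potential uses all the atoms as centers, and equivariant architectures also pass tensors between them [3–6]. Reference [2] asks whether whole structures can be degenerate, as happens for networks that use only distances [7].

Existing guarantees leave out the usual setting of materials simulations. Dym and Maron proved universality when the tensor rank is unbounded [8]. Hordan *et al.* obtained a sufficient rank that is quadratic in the number of atoms. They also gave a local version, quadratic in the number of neighbors, for suitably connected clouds with no two congruent four-point subsets [9]. Dym *et al.* showed that vector features suffice for finite clouds when all pairs of atoms interact through nonlinear functions [10]. For sparse graphs, Sverdlov and Dym proved generic completeness [11], while Joshi *et al.* [12] and Cen *et al.* [13] showed how rotational symmetry suppresses low-rank features. A crystal is infinite, is processed with a finite cutoff, and is often highly symmetric.

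Here we show that rank two admits degenerate crystals, and that rank three removes them all once the cutoff is large compared with the voids. The sufficiency proof uses only the densities of the standard construction, whose weights are linear in the neighbor features. Such a density cannot resolve a shell of many equidistant neighbors, which is the obstruction found in Ref. [2]. Most of the work consists in showing that other atoms supply the missing information.

## II. Message passing with density correlations

A *structure* is a locally finite set $X\subset\mathbb R^3$ of atoms, labeled by species, with finitely many atoms up to its translational symmetries. This covers molecules, wires, slabs, and crystals with arbitrary unit cells. Two structures are *congruent* if a proper rigid motion maps one onto the other. The *covering radius* $R$ of a crystal is the radius of its largest empty sphere.

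Let $V_l$ be the irreducible representation of $SO(3)$ of rank $l$. Each atom $x$ carries features $h_x$, made of finitely many tensors of rank at most $L$. Initially these are scalars that encode the species. A layer expands the feature-weighted neighbor density,

$$
c_{nlm}(x)=\sum_{y\ne x}R_n(r_{xy})\,Y_{lm}(\hat{\boldsymbol r}_{xy})\,h_y,\qquad l\le l_{\max},
\tag{1}
$$

where $\boldsymbol r_{xy}=y-x$, and the smooth radial functions $R_n$ vanish for $r\ge r_c$. It then updates the features,

$$
h'_x=\Phi\big(h_x,c(x)\big),
\tag{2}
$$

with an $SO(3)$-equivariant polynomial $\Phi$ of degree at most $\nu_{\max}$. We call a finite sequence of these layers a *density-correlation network*. This is the general construction that underlies MACE and related models [5,6]. The depth, the number of channels, and the radial functions are free. The output is a scalar on each atom, such as a site energy.

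The two angular parameters have different roles: $l_{\max}$ sets how finely an atom examines its surroundings, and $L$ limits what it can store and transmit.

Our lower bounds hold for the larger class of *local networks*. In these, $h'_x$ is any equivariant function of $h_x$ and of the set $\{(\boldsymbol r_{xy},h_y):r_{xy}<r_c\}$. Only the rank $L$ of the atomic features is restricted.

## III. Degenerate crystals for low-rank messages

**Theorem 1.** *For every $r_c$ there are two pairs of single-species crystals, with covering radius below $1$ and interatomic distances at least $1/\sqrt7$, such that no isometry relates the members of either pair and:*

*(a) every local network with $L\le2$ gives the same distribution of atomic outputs on both members of the first pair;*

*(b) every $O(3)$-equivariant local network with $L\le5$, whose rank-$l$ features all have parity $(-1)^l$, does so on the second pair.*

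Both constructions use a slab whose symmetry blocks orientational information. Identify the horizontal plane with $\mathbb C$. Let $\omega=e^{i\pi/3}$, let $\Lambda=\mathbb Z[\omega]$ be the triangular lattice, and fix an integer $n\ge2r_c+1$.

### A. Stacking sequences

Let $b=(1+\omega)/3$. At each integer height $k$, place the layer $\Lambda+s_jb$, where $j=\lfloor k/n\rfloor$. Choose $s_j=j$ for $X$ and $s_j=j\bmod2$ for $Y$. These are the stackings $A^nB^nC^n$ and $A^nB^n$. Their covering radii are at most $\sqrt{1/3+1/4}<1$.

Unit-distance pairs are horizontal or vertical, and only the horizontal ones extend to infinite straight chains of unit spacing. An isometry would therefore preserve the vertical direction. However, an occupied vertical line meets atoms in one slab out of three in $X$, and in one out of two in $Y$.

We claim that the features depend only on $k\bmod n$, agree in the two crystals, and are invariant under all rotations about the vertical. This holds initially. Assume that it holds before some update.

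A cutoff ball meets at most two slabs. Relative to its center, the layers of one slab are $\Lambda$ and those of the other are $\Lambda\pm b$. Two environments with the same $k\bmod n$, including their features, thus agree up to a half-turn about the vertical. Each environment also has threefold symmetry. A tensor of rank at most two with this symmetry has only an $m=0$ component. The updated features are therefore axially symmetric, and the half-turn leaves them unchanged. This proves the claim, and part (a).

### B. Networks without pseudotensors

Start from $\Lambda\times\mathbb Z$, and replace every $n$th layer by $\Lambda_+=\Lambda/(2+\omega)$ or by its complex conjugate $\Lambda_-$. These two lattices are distinct, have sixfold symmetry, and contain $\Lambda$ with index seven. Use $\Lambda_+$ throughout $X$, and alternate the two in $Y$. Translational symmetries must preserve the infinite vertical chains of unit spacing. The primitive cells thus contain $n+6$ and $2n+12$ atoms, so the crystals are not isometric.

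Let $\sigma$ be the vertical mirror given by complex conjugation. In $X$, the atoms of $\Lambda\times\mathbb Z$ lie on sixfold axes. For $L\le5$ their features have only $m=0$ components, and they depend only on the height. With parity $(-1)^l$, these components are invariant under $\sigma$. Hence $X$ and $\sigma X$ have the same features on $\Lambda\times\mathbb Z$.

A cutoff ball meets at most one replaced layer. It follows by induction that $Y$, together with its features, coincides in every such ball with $X$ or with $\sigma X$. This proves part (b).

## IV. Completeness at rank three

### A. Main result

Some geometric hypothesis is needed at any rank. Place two regular $q$-gons, with $q>L$, coaxially at the ends of a straight chain longer than $2r_c$. The chain atoms have axially symmetric features, so the relative twist of the rings is invisible (compare Refs. [2,9,12]).

We exclude bottlenecks of this kind. Join two atoms when their distance is less than $r$. Call a set of atoms *thin* if each of its connected components lies on a line. A structure is *well connected at scale $r$* if it is not collinear and remains connected after the deletion of any thin set. Every crystal with $2R<r$ has this property (Sec. S5).

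**Theorem 2.** *There is an absolute constant $\nu_0$ such that the following holds for density-correlation networks with*

$$
L=3,\qquad l_{\max}=12000,\qquad \nu_{\max}=\nu_0 .
$$

*Let $X$ be well connected at scale $r_c/2$. Let $Y$ be connected at scale $r_c$ and not congruent to $X$. Then some network outputs $1$ on every atom of $X$ and $0$ on every atom of $Y$. In particular, these networks separate all noncongruent crystals with $4R<r_c$.*

Rescaling the crystals of Theorem 1(a) shows that three is the least possible rank for every value of $r_c/R>4$.

There is a corresponding statement for $O(3)$. Running a network simultaneously on a structure and on its inverted copy gives an $O(3)$-equivariant network of the same rank, with features of both parities. Adding the two outputs gives a true scalar. Such networks therefore separate the structures of Theorem 2 whenever no isometry relates them. By Theorem 1(b), pseudotensors are essential for this conclusion.

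The large angular cutoff comes from a rough count of equidistant neighbors. It can be avoided with nonlinear edge functions, like those of Ref. [14]. Consider layers of the form

$$
u_x=\sum_{y\neq x} m_1(h_x,h_y,\boldsymbol r_{xy}),\qquad
h'_x=\Phi(h_x,u_x)+\sum_{y\neq x} m_2(h_x,u_x,h_y,\boldsymbol r_{xy}),
\tag{3}
$$

where all maps are continuous and equivariant, and $m_1,m_2$ vanish for $r_{xy}\ge r_c$.

**Theorem 3.** *Under the hypotheses on $X$ and $Y$ in Theorem 2, its conclusion also holds for the networks (3), with $L=3$ and with $u_x$ of rank at most six.*

### B. Mechanism

Every irreducible representation of a finite rotation group with axes of order at most six occurs in $V_0\oplus\dots\oplus V_3$. Once the orientation of an environment is known up to such a group, rank-three features remove the remaining ambiguity.

To reach this point, we group the atoms into blocks whose members determine each other's positions and features. Within a block, atoms with the same scalar features form an orbit of a discrete group of motions. Only a bounded number of points of an orbit can be nearest to a given atom, unless that atom lies on an axis of high order. Together with packing bounds, this limits the number of unresolved atoms in the first unresolved shell, so a fixed $l_{\max}$ resolves it. The exceptional atoms on high-order axes form a thin set, and the reconstruction passes around them. The supplementary material gives the complete proofs.

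Propagating a congruence through overlapping environments is the method of the local theory of crystals [15]. Our argument that high-order axes cannot be packed closely adapts one due to Shtogrin and Dolbilin [16].

## V. Conclusions

At a fixed cutoff, atomic features of rank two leave some dense crystals degenerate with respect to all their centers. Higher correlation order, finer angular resolution, and more layers cannot remove this degeneracy. With rank three and $r_c>4R$, a single finite truncation of the density correlations suffices for all crystals, although no such truncation suffices for a single environment.

These results concern exact separation, and give no bounds on depth, width, or numerical stability. The lower bounds do not apply to models that store features on edges. The least sufficient $l_{\max}$ remains open, as do the range $2R<r_c\le4R$ and the exact threshold without pseudotensors.

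---

# Supplementary Material

All motions below are proper, and they act on tensors through their rotational part. We write $B(x,s)$ for an open ball. A rotation group is *small* if it is finite and has no element of order greater than six. Sections S1–S5 use the networks of Theorem 2.

## S1. What an atom determines

**Correlation order.** Let $U=\bigoplus_{l\le l_{\max}+3}V_l$. By Hilbert's finiteness theorem and Weyl's polarization theorem [17], there is a $\nu_0\ge2$ such that the polynomial invariants of any number of copies of $U$ are generated in degree at most $\nu_0$. An equivariant polynomial with values in $V_l$, $l\le3$, is an invariant that is linear in one extra argument. It is therefore a combination, with invariant coefficients, of equivariant polynomials of degree at most $\nu_0$.

**Features and colors.** Let $P(x)$ be the family of all features $h_x$ produced by all networks. Let $F(x)$ consist of $P(x)$ and all the coefficients $c(x)$, and let $K(x)\subset SO(3)$ be the stabilizer of $F(x)$. Networks can run in parallel and can copy features forward. Any finitely many entries of $F$ are thus available together as inputs to an update.

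The *color* of $x$ is the family of scalar entries of $P(x)$. A structure has finitely many colors. On any finite collection of structures, the indicator of a color is a polynomial in finitely many scalars, so a network can compute it.

A *shell* of $x$ is the set of pairs $(y-x,P(y))$, where $y$ runs over the atoms of one color at one distance in $(0,r_c)$.

**Lemma S1.** *Let $x,x'$ be atoms, possibly in different structures.*

*(a) If they have the same color, then $F(x')=gF(x)$ for some rotation $g$.*

*(b) For $l\le3$, the rank-$l$ entries of $P(x)$ span the $K(x)$-fixed subspace of $V_l$.*

*(c) If a small group $H$ contains $K(x)$, every element of $H$ that fixes $P(x)$ belongs to $K(x)$.*

*(d) If $F(x)=F(x')$, corresponding shells have equal size. If they differ, each has more than $l_{\max}$ elements that are absent from the other.*

*Proof.* (a) Polynomial invariants separate the orbits of a compact group. For each finite set of entries, the rotations that match them therefore form a nonempty compact set. The intersection of all these sets is nonempty by compactness.

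(b) Descending chains of closed subgroups of $SO(3)$ terminate, so some finite list $v$ of entries has stabilizer $K(x)$. If $K(x)$ fixes $w\in V_l$, then $gv\mapsto gw$ is well defined on the orbit of $v$. Approximate this map by a polynomial and average over $SO(3)$. The values of equivariant polynomials at $v$ thus form a dense linear subspace of the fixed space, and hence all of it. The polynomials of degree at most $\nu_0$ give the same span.

(c) Every complex irreducible representation of $H$ occurs in some $V_l$ with $l\le3$. For cyclic and dihedral groups, use $V_0$, $V_1$, and the components $|m|\le3$ of $V_3$. For the octahedral group, the four spaces restrict to $A_1$, $T_1$, $E+T_2$, and $A_2+T_1+T_2$. This also covers the tetrahedral group. For the icosahedral group they restrict to $1$, $3$, $5$, and $3'+4$.

By (b), an element of $H$ that fixes $P(x)$ then fixes every $K(x)$-invariant vector in the regular representation of $H$. In particular it fixes the indicator function of $K(x)$, so it lies in $K(x)$.

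(d) Select the shell with a radial function and a color indicator. The sum $\sum_yQ(\hat{\boldsymbol r}_{xy})\,p(y)$ then agrees for the two shells, for every entry $p$ of $P$ and every polynomial $Q$ of degree at most $l_{\max}$. Taking $Q=p=1$ gives equal sizes.

Cancel the common elements, and suppose that $k$ remain on each side, with $0<k\le l_{\max}$. Let $e_1,\dots,e_k$ be their directions on one side. The polynomial $\prod_j(1-e_j\cdot\hat{\boldsymbol r})$ is nonnegative on the sphere and vanishes only at the $e_j$. The remaining directions on the other side are therefore the same. Omitting one factor isolates one direction, and shows that the values of $P$ agree there. This is a contradiction. ∎

**Seeing and pinning.** From now on, fix a structure $X$. A *match* at $x\in X$ is a structure $Y$ with an atom at the position $x$ such that $F_Y(x)=F_X(x)$. For $y\in X$ we say that

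- $x$ *sees* $y$ if every match at $x$ has an atom at $y$ with the same $P$;
- $x$ *pins* $y$ if every match at $x$ has an atom at $y$ with the same $F$.

If $x$ pins $y$, it sees every atom that $y$ sees, and pins every atom that $y$ pins.

Lemma S1(d) has two consequences. If $x$ fails to see one atom of a shell, it fails to see more than $12000$ atoms of that shell. If $x$ sees all the atoms of some color in $B(x,s)$, with $s\le r_c$, then a match has no additional atoms of that color there.

We also use the following *transport rule*. Suppose that a motion $g$ satisfies $F_Y(gx)=gF_X(x)$. Then $g^{-1}Y$ is a match at $x$. Hence $g$ maps each atom seen by $x$ to an atom of $Y$ with the rotated $P$, and each pinned atom to one with the rotated $F$. When $Y=X$, these images are in turn seen, or pinned, by $gx$.

**Blocks.** A *block* is an equivalence class under mutual pinning. Let $\Gamma(z)$ be the group of motions that preserve the block of $z$, together with its values of $F$. By transport, any motion with $F(gz)=gF(z)$ maps the block of $z$ onto that of $gz$ and respects $F$.

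Thus $\Gamma(z)$ is transitive on the atoms of each color in the block, and the stabilizer of $z$ is $K(z)$. Atoms of equal color have conjugate groups $\Gamma$. If $K(z)$ is finite, then $\Gamma(z)$ is discrete.

**From seeing to pinning.** Call $y$ *framed* if $K(y)$ has no element of order greater than three, and *unframed* otherwise. This depends only on the color.

**Lemma S2.** *Suppose that $x$ sees $y$. Then $x$ pins $y$ in each of the following cases.*

*(a) The atom $y$ is framed.*

*(b) The atom $y$ sees all atoms of certain colors in $B(y,s)$, with $s\le r_c$. A subset $N$ of these is selected by a condition on position and $P$ that is invariant under the rotations about $y$ fixing $P(y)$. The atom $x$ sees all of $N$, and the group $H$ of rotations about $y$ preserving $N$, with its values of $P$, is small.*

*Proof.* In a match $Y$ at $x$, Lemma S1(a) gives $F_Y(y)=gF_X(y)$, where $g$ is a rotation about $y$ that fixes $P(y)$. We must show that $g\in K(y)$.

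(a) The group $K(y)$ lies in a tetrahedral group or in a dihedral group $D_3$. In suitable coordinates, these are the stabilizers of the harmonic cubics $\xi_1\xi_2\xi_3$ and $\xi_1^3-3\xi_1\xi_2^2$. By Lemma S1(b), $g$ fixes the relevant cubic, so Lemma S1(c) applies.

(b) By transport, the atoms of $Y$ selected by the condition are exactly $gN$. They include $N$, because $x$ sees $N$. Hence $gN=N$ and $g\in H$. Transport within $X$ gives $K(y)\subset H$, so Lemma S1(c) applies again. ∎

## S2. Nearest points of an orbit

By Bieberbach's theory, a discrete group of Euclidean motions preserves an affine subspace on which a subgroup of finite index acts as a full lattice of translations [18]. Considering the four possible dimensions of this subspace, a discrete group $\Gamma$ of proper motions of $\mathbb R^3$ satisfies one of the following:

1. It preserves a line.
2. It is a finite polyhedral group, of order at most $60$.
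3. Its translation lattice has rank two or three, and its point group is crystallographic, of order at most $24$.

In the first case, the line is the axis of every rotation in $\Gamma$ of order greater than two. Rotations of order greater than six occur only in this case.

**Lemma S3.** *If $M>192$ points of an orbit of $\Gamma$ are nearest to a point $x$, then $\Gamma$ contains a rotation of order at least $M/4$ about an axis through $x$.*

*Proof.* We use Voronoi's parity argument. In a lattice coset, two nearest points cannot be congruent modulo twice the lattice, because their midpoint would be closer. Case 3 therefore gives $M\le8\cdot24=192$. Case 2 gives $M\le60$.

In case 1, a subgroup $\Gamma_0$ of index at most two consists of screw motions about the line. We may assume that the orbit is off the line. Unroll the cylinder that contains a $\Gamma_0$-orbit, measuring the angle $\theta$ and the height $t$ from $x$. The orbit becomes a coset of a discrete subgroup $A\subset\mathbb R^2$. Up to a constant, the squared distance from $x$ is

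$$
f(\theta,t)=t^2-\kappa\cos\theta,
$$

where $\kappa\ge0$ vanishes exactly when $x$ is on the line.

Suppose that $\kappa>0$, and that two minimizers with angles in $[0,\pi]$ are congruent modulo $2A$. Write them as $p\pm d$, with $0\ne d\in A$. The second difference

$$
D(w)=f(w+d)+f(w-d)-2f(w)=2d_t^2+2\kappa(1-\cos d_\theta)\cos\theta_w
$$

is nonnegative at $p\pm d$ and nonpositive at $p$. However, $D$ is positive if $d_\theta=0$, and is strictly decreasing in the angle on $[0,\pi]$ otherwise. This is impossible. There are thus at most four minimizers in each half of the cylinder for each $\Gamma_0$-orbit, and $M\le16$.

Hence $\kappa=0$. The nearest points of each $\Gamma_0$-orbit then occupy at most two heights. Each height holds $q$ points, where $q$ is the order of the group of pure rotations about the line. Therefore $M\le4q$. ∎

## S3. Atoms of low symmetry

**Lemma S4.** *Suppose that framed atoms in different blocks are at least $\rho$ apart. Let $x$ be any atom that fails to see a framed atom $z$, where $|x-z|\le\rho$ and $|x-z|<r_c$. Then there is an atom $z'$ of the same color as $z$, with $|x-z'|\le|x-z|$, such that $\Gamma(z')$ contains a rotation of order greater than $250$ that fixes $x$ and moves $z'$.*

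*Proof.* Consider the nearest shell of this color that contains an unseen atom. It contains more than $12000$ unseen atoms. They belong to at most $12$ blocks, because the kissing number in three dimensions is $12$ [19]. One block therefore contains more than $1000$ of them.

The atom $x$ pins no member of this block, since it would otherwise pin them all. By Lemma S2(a), it sees no member of the given color. None of these can thus be closer to $x$ than the chosen shell. Apply Lemma S3 to their orbit, and choose $z'$ in the shell and off the axis. ∎

**Lemma S5.** *Framed atoms at a distance less than $r_c$ belong to the same block.*

*Proof.* Only finitely many distances below $r_c$ occur in $X$. If the statement fails, let $\rho<r_c$ be the least distance between framed atoms in different blocks. One member $x$ of such a pair fails to see the other. Lemma S4 gives an atom $z'$ and a rotation $\gamma\in\Gamma(z')$ of order $q>250$ that fixes $x$. Let $z_1,\dots,z_q$ be the images of $z'$ under the powers of $\gamma$.

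No $z_i$ sees $x$. Otherwise it would pin $x$, and transport by $\gamma$ would give $\gamma\in K(x)$, although $x$ is framed.

We can therefore apply Lemma S4 to each $z_i$. It gives a framed atom $w_i$, with $|w_i-z_i|\le\rho$, whose block has an axis of order greater than $250$ through $z_i$. Each of these blocks has only one such axis, and a line contains at most two of the $z_i$. The $w_i$ thus belong to at least $126$ blocks.

This yields $126$ points within distance $2\rho$ of $x$, mutually at least $\rho$ apart. Comparing the volumes of balls of radii $\rho/2$ and $5\rho/2$ allows at most $125$. ∎

Consequently, the conclusion of Lemma S4 holds whenever $x$ fails to see a framed atom at a distance below $r_c$.

## S4. Atoms of high symmetry

**Lemma S6.** *Every atom sees every unframed atom at a distance less than $r_c$.*

*Proof.* Fix an unframed color $c$. Suppose that $\rho<r_c$ is the least distance at which some atom $x$ fails to see a $c$-atom. The sphere of radius $\rho$ about $x$ then contains more than $12000$ unseen $c$-atoms. By comparing the areas of caps, this sphere holds at most $16/\delta^2$ points that are mutually at least $\delta\rho$ apart.

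**Nearby atoms pin each other.** For a $c$-atom $y$, let $N_c(y)$ be the set of $c$-atoms in $B(y,\rho/4)$. By the choice of $\rho$, the atom $y$ sees this set. By transport, all these sets are congruent, with their centers corresponding.

They are not collinear. Otherwise each $c$-atom on the sphere would have at most one other such atom closer than $\rho/4$, and there would be at most $2\cdot256$ of them.

Let $s<\rho/4$ be the least radius for which the $c$-atoms in the closed ball about $y$ are not collinear. It is the same for all $y$. Suppose that $N_c(y)$ had an axis of order at least seven through $y$. An off-axis $c$-atom within distance $s$ of $y$ would have two adjacent images, not collinear with it, at a distance at most $2s\sin(\pi/7)<s$. This contradicts the definition of $s$.

The symmetry group of $N_c(y)$ is therefore small, and so is its subgroup $K(y)$. Lemma S2(b) now gives

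$$
\text{every atom within distance }3\rho/4\text{ of a }c\text{-atom pins it.}
\tag{S1}
$$

In particular, $c$-atoms in different blocks are more than $3\rho/4$ apart. At most $28$ blocks have $c$-atoms on the sphere, so one contains more than $428$ of the unseen atoms. Let $O$ be the set of all $c$-atoms of this block, and let $\Gamma$ be its group. It suffices to show that $x$ pins one atom of $O$, since it then pins them all.

**Polyhedral sites.** Suppose that the groups $K(y)$, $y\in O$, are octahedral or icosahedral. Take $y\in O$ nearest to $x$, and $v\ne0$ with $y+v\in N_c(y)$. All the points $y+kv$, with $k\in K(y)$, belong to $O$.

The cosines $t$ between the vectors $kv$ and any fixed direction have mean $0$ and mean square $1/3$. Averaging $(t+1)(t-t_{\max})\le0$ gives $t_{\max}\ge1/3$. Since no $y+kv$ is closer to $x$ than $y$, we obtain $|x-y|\le3|v|/2<3\rho/4$. By (S1), $x$ pins $y$.

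**Axial sites.** Otherwise each $K(y)$ is cyclic or dihedral, with a main axis of order $n\ge4$. Since $O$ is not collinear, $\Gamma$ preserves no line. Since $|O|>60$, case 3 of Sec. S2 applies. Thus $n\in\{4,6\}$, and the axes have at most three directions. One direction $e$ is shared by more than $142$ of the atoms on the sphere, which lie on more than $71$ distinct axes.

Let $\gamma$ be the linear rotation by $2\pi/n$ in the plane $e^\perp$. Let $T$ be the group of translations of $\Gamma$ in this plane. The rotations about two parallel axes with offset $v$ differ by the translation $(1-\gamma)v$. Hence $T$ is nonzero and invariant under $\gamma$, so it is a square or triangular lattice, with some spacing $a$. The offsets between axes belong to the lattice $(1-\gamma)^{-1}T$, whose spacing is at least $a/\sqrt2$.

At most $(1+4\sqrt2)^2<45$ axes are within distance $2a$ of the line $x+\mathbb Re$. One of our atoms is therefore farther from this line. The plane through that atom perpendicular to $e$ cuts $B(x,\rho)$ in a disk of radius greater than $2a$, and it contains a coset of $T$ inside $O$. Choose $y$ in this coset within distance $a$ of the center of the disk. The closed disk $\Delta$ of radius $a$ about $y$ in this plane lies in $B(x,\rho)$. Moreover, $a<\rho/2$.

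Let $N$ consist of the atoms in $\Delta$ whose $P$ equals $P(y)$. The group $K(y)$ fixes the quadrupole along $e$. By Lemma S1(b), every rotation that fixes $P(y)$ therefore preserves $\pm e$. The condition defining $N$ thus has the invariance required in Lemma S2(b), and every atom of $N$ has axis direction $e$.

By (S1), $N\subset O$, so $N-y\subset(1-\gamma)^{-1}T$. The set $N-y$ also contains the shortest vectors of $T$. Its symmetry group therefore preserves a planar lattice, and is small. By the choice of $\rho$, the atom $x$ sees $N$, and $y$ sees all $c$-atoms in $B(y,\rho)$. Lemma S2(b) shows that $x$ pins $y$. ∎

## S5. From environments to structures

Set $r=r_c/2$. Let $N(x)$ be the set of all atoms in $B(x,r)$, with their values of $P$. Call $x$ a *hub* if the group of rotations about $x$ that preserve $N(x)$ is not small. Each hub has an axis of finite order at least seven, and we choose one.

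**Lemma S7.** *(a) If $z\in N(y)$ is framed, and $\Gamma(z)$ contains a rotation of order at least seven that fixes $y$, then $y$ is a hub.*

*(b) An atom $x$ that is not a hub sees all of $N(x)$. Being a hub depends only on the color.*

*(c) Two non-hubs at a distance less than $r$ pin each other.*

*(d) The hubs form a thin set at scale $r$.*

*Proof.* (a) All of $N(y)$ is closer than $r_c$ to $z$. By Lemmas S5 and S6, $z$ sees it. By transport, the rotation preserves $N(y)$.

(b) By Lemma S6, an unseen atom of $N(x)$ would be framed. Lemma S4 and part (a) would then make $x$ a hub. For the second statement, transport shows that $N(x')$ is congruent to $N(x)$ whenever $x'$ has the color of a non-hub $x$.

(c) Let $x,y$ be the two atoms. By (b), $x$ sees $y$, which suffices if $y$ is framed. Suppose that $y$ is unframed. By Lemma S2(b), it is enough to show that $x$ sees $N(y)$.

Assume that $x$ fails to see $z\in N(y)$. Since $|x-z|<r_c$, the atom $z$ is framed. By Lemma S4 and conjugacy, $\Gamma(z)$ contains a rotation $\gamma$ of order greater than $250$.

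Take $k\in K(y)$ of order at least four, regarded as a rotation about $y$. By (b) and Lemma S2(a), $y$ pins $z$. Thus $kz$ is an atom with $F(kz)=kF(z)$. It is framed and closer than $2r$ to $z$, so it belongs to the block of $z$ by Lemma S5. Hence $k\in\Gamma(z)$. By Sec. S2, $k$ and $\gamma$ have the same axis. Then $\gamma$ fixes $y$, and (a) makes $y$ a hub, which is a contradiction.

(d) Call an ordered pair of hubs $(x,y)$ *oblique* if $|x-y|<r$ and $y$ is off the axis of $x$. Suppose that such pairs exist, and take a shortest one. The two adjacent images of $y$ about this axis are closer to $y$ than $x$ is. They have the color of $y$, so they are hubs. They are not collinear with $y$, so one is off the axis of $y$. This gives a shorter oblique pair.

There are therefore no oblique pairs. Adjacent hubs share their axis, and every connected set of hubs lies on a line. ∎

**Proof of Theorem 2.** Since $X$ is well connected, the non-hubs form a nonempty connected set. Each hub is adjacent to a non-hub, since deleting all the other hubs would otherwise isolate it. By Lemma S7(b) and (c), any non-hub sees every atom of $X$.

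Suppose that $X$ and $Y$ share a color. Atoms of equal color have the same numbers of neighbors of each color. As $X$ is connected, all its colors then occur in $Y$, including that of a non-hub $x$. After a motion, $Y$ is a match at $x$. It therefore contains $X$, with the same values of $P$.

Every atom of $X$ thus has equally many neighbors in $X$ and in $Y$. No atom of $Y\setminus X$ can be closer than $r_c$ to $X$. Since $Y$ is connected, $Y=X$, contrary to the hypothesis.

The two structures consequently share no color. The indicator of the colors of $X$ is the required output.

**Crystals are well connected.** It remains to show that $2R<r$ implies the connectivity hypothesis. The Voronoi cells of a crystal are bounded convex polyhedra. Atoms whose cells touch are at most $2R$ apart, so they are adjacent.

Let $S$ be thin. For $x\in S$, consider the atoms whose cells share a facet with that of $x$. At most two of them belong to $S$, because those lie on one line through $x$. Let $W(x)$ be the set of the others. The adjacency graph of the facets of a convex polyhedron is 3-connected [20], so $W(x)$ is nonempty and connected.

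Suppose that the cells of $x,x'\in S$ share a facet, and let $v$ be a vertex of it. At least three facets of each cell meet at $v$. Both $W(x)$ and $W(x')$ thus contain an atom whose cell contains $v$, and these two atoms are equal or adjacent.

Any two atoms outside $S$ are joined by a path of cells that share facets. The sets $W(x)$ reroute this path around $S$. ∎

## S6. Nonlinear edge functions

We now prove Theorem 3. Define $P$, $F$, and $K$ for the networks (3), with $u_x$ in place of $c(x)$. Lemma S1(a)–(c), the equality of shell sizes, transport, and Lemma S2 hold with the same proofs.

We use the fact that a continuous equivariant map on a compact invariant set extends to the whole space, by the Tietze theorem followed by averaging. Edge functions can therefore be prescribed on finitely many orbits with $r_{xy}<r_c$.

**Finite stabilizers.** If $K(x)$ is finite, it is small. Indeed, a tensor of rank at most six that is fixed by a rotation of order at least seven is axially symmetric.

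We claim that $x$ then sees all its neighbors. Given a match, let $\Omega$ be the finite $K(x)$-set generated by the pairs $(y-x,P(y))$ of the two environments. Let $\mu$ be the difference of their counting measures. Choose finitely many entries of $F(x)$ with stabilizer $K(x)$, and finitely many entries of $P$ that distinguish the elements of $\Omega$.

With these inputs, $m_2$ can realize any $K(x)$-equivariant map $f:\Omega\to V_l$ with $l\le3$. Hence $\sum_{\Omega}\mu f=0$ for all such $f$. These spaces contain every irreducible representation of $K(x)$, so $\mu=0$.

**Axial stabilizers.** Suppose that $K(x)$ is infinite but is not $SO(3)$. By Lemma S1(b), the quadrupole along its axis is available as an input to $m_1$. Fix a color and a circle about the axis within the cutoff. For $1\le m\le6$, identify the $\pm m$ components of $V_6$ with $\mathbb C$, so that axial rotations act by $e^{im\phi}$ and a perpendicular half-turn acts by conjugation.

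For neighbors of this color, let $m_1$ equal $e^{im\phi}w$ on the circle and $e^{im\phi}\bar w$ on its image under the half-turn. Take $w$ real if the two circles coincide, and let $m_1$ vanish on all other neighbors. The pooled value must be axially symmetric, so it vanishes. Varying $w$ gives

$$
\sum_j e^{im\phi_j}=0,\qquad 1\le m\le6,
$$

where the $\phi_j$ are the azimuths of the atoms of this color on the circle.

A nonempty set of such angles has no gap longer than $2\pi/7$. To see this, consider

$$
\frac{1+\cos7\phi}{\cos\phi-\cos(\pi/7)}.
$$

This trigonometric polynomial has degree six and vanishes exactly at seven equally spaced angles. Its mean is therefore zero, and so is its sum over the $\phi_j$. It is nonpositive outside $(-\pi/7,\pi/7)$. A longer gap would contain this arc for a continuum of choices of the origin. For each choice, all the $\phi_j$ would have to be among the seven zeros, which is impossible.

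Every off-axis neighbor $y$ thus has two atoms of its own color that are closer to it than $x$ is, and are not collinear with it.

**Isotropic stabilizers.** If $K(x)=SO(3)$, the directions in each nonempty shell form a spherical 6-design. Such a design has at least $16$ points [21]. By comparing the areas of caps, two atoms of the shell are at most $\sqrt{15}/4<1$ times its radius apart.

**Completion of the proof.** Enlarge the set of hubs to include all atoms with infinite $K(x)$, and give those with axial $K(x)$ that axis. Every non-hub sees all its neighbors within $r_c$. Parts (b) and (c) of Lemma S7 therefore follow from transport and Lemma S2(b).

For part (d), also call a pair of adjacent hubs $(x,y)$ oblique when $x$ is isotropic. Take a shortest oblique pair. If $x$ is not isotropic, the two nearby atoms of the color of $y$ give a shorter pair, as before.

If $x$ is isotropic, choose $y_1,y_2$ in the shell of $y$ with $0<|y_1-y_2|<|x-y|$. The pair $(y_1,y_2)$ cannot be oblique, so $y_1$ is not isotropic and its axis passes through $y_2$. This axis misses $x$. Then $(y_1,x)$ is a shortest oblique pair of the kind just excluded.

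The hubs are therefore thin, and the proof of Theorem 2 applies unchanged. ∎
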